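# The Strong Phase Transition of Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sparse signal chosen independently of the measurement matrix, approximate message passing (AMP) needs no more measurements than $\ell_1$ minimization. Convex optimization also offers a second guarantee: one Gaussian matrix with about $2e\,k\log(N/k)$ rows recovers *every* $k$-sparse signal. We ask whether AMP matches this guarantee too.

It does not. In the highly undersampled limit, the sharp constant for AMP with the best threshold policy is $2/(1-\log 2)\approx6.52$, against $2e\approx5.44$. A gap is also present at undersampling ratio $1/2$. The obstruction is an unstable mode that the usual state evolution cannot see, and we exhibit it by hiding a sparse spike in the matrix.

The gap has a simple remedy. With its step shortened by six percent, the iteration recovers all sparse signals at the constant $2e$, and converges at a geometric rate independent of the dimensions.

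## I. Introduction and overview

A sensing device is built once and then used on many signals, so one would like a single matrix to work for all of them. Linear programming (LP) has a precise theory of such uniform guarantees. This paper develops one for the AMP algorithm of Donoho, Maleki and Montanari [1].

Given an $n\times N$ matrix $A$ and data $y=Ax_0$, AMP starts at $x^0=0$ and iterates
$$
x^{t+1}=\eta(x^t+A^*z^t;\theta_t),\qquad z^t=y-Ax^t+\frac{\|x^t\|_0}{n}\,z^{t-1}. \tag{1}
$$
Here $\eta$ is soft thresholding, and the last summand is the Onsager term. The central finding of [1] is that (1) and LP have the same sparsity-undersampling tradeoff. This was proved in [2], [3] for signals independent of $A$. We show that the equivalence fails when all sparse signals must be recovered, and we compute by how much.

### A. Signals and Threshold Policies

Throughout, $A$ has i.i.d. $\mathsf N(0,1/n)$ entries, logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The *large-system limit* is $N\to\infty$ with $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$. Our results hold in both sparse settings of [1].

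- $\pm$: the class $\Sigma_k$ consists of the nonzero $k$-sparse vectors, and $\eta(u;\theta)=\operatorname{sign}(u)(|u|-\theta)_+$.
- $+$: the vectors in $\Sigma_k$ are also nonnegative, and $\eta(u;\theta)=(u-\theta)_+$.

The usual choice of threshold is the *proportional policy* $\theta_t=\alpha\hat\tau_t$, where $\hat\tau_t=\|z^t\|/\sqrt n$. We allow much more. Let $\hat P_t$ be the empirical distribution of the entries of $x^t+A^*z^t$. A *policy* is a sequence of rules
$$
\theta_t=F_t(k/n;\hat\tau_0,\hat P_0,\dots,\hat\tau_t,\hat P_t)\ge0 .
$$
The Borel functions $F_t$ may depend on $(\delta,\rho)$ but not on $N$. They must be continuous, using the Wasserstein metric $W_2$ on distributions, wherever the $\tau$'s are positive and the distributions have positive densities. This includes proportional thresholds, deterministic schedules and thresholds set by quantiles.

### B. Weak and Strong Phase Transitions

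The transition shared by AMP and LP is the *weak* one, which behaves as $1/(2\log(1/\delta))$ for small $\delta$. Donoho and Tanner [4] also study a *strong* curve $\rho_S(\delta)$. Below it, LP recovers all of $\Sigma_k$ with probability tending to one. In both settings,
$$
\rho_S(\delta)\sim\frac{1/e}{2\log(1/\delta)},\qquad\delta\to0 .
$$
At $\delta=1/2$ its values are $0.0894$ for $\pm$ and $0.1335$ for $+$.

To define the counterpart for AMP, consider the worst-case error
$$
\mathrm{Err}_t=\sup_{x_0\in\Sigma_k}\frac{\|x^t-x_0\|}{\|x_0\|}.
$$
We take limits in the same order as for AMP's weak transition: first $N$, then $t$.

**Definition.** AMP *succeeds uniformly* at $(\delta,\rho)$ if there is a policy such that, for every $\zeta>0$ and all sufficiently large $t$, $\mathbb P\{\mathrm{Err}_t>\zeta\}\to0$ in the large-system limit. Let $\rho_U(\delta)$ be the supremum of such $\rho$.

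**Theorem 1.** *In both settings,*
$$
\rho_U(\delta)\sim\frac{1-\log2}{2\log(1/\delta)},\qquad\delta\to0 .
$$
*Moreover, $\rho_U(1/2)\le0.07$.*

Since $1-\log 2\approx0.307$ and $1/e\approx0.368$, AMP needs about 20% more measurements at high undersampling than suffice for LP.

### C. Uniform Recovery by Iteration

Uniform guarantees for fast thresholding algorithms have come from restricted isometry conditions [5], [6], which lose large constant factors. For example, the improved condition of [7] for iterative hard thresholding, combined with the usual union bound, asks for about $44\,k\log(N/k)$ measurements. The much sharper bounds of [8] concern a fixed signal. Solvers for the convex program inherit its threshold, but their standard analysis uses steps of order $\|A\|^{-2}\approx n/N$. We know of no earlier sharp strong transition for a thresholding algorithm with unit step.

Our positive result allows a relaxation parameter $\nu\in(0,1]$, as in [9]. Keep $z^t$ as in (1), and set
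$$
x^{t+1}=\eta(x^t+\nu A^*z^t;\nu\theta_t),\qquad
\theta_t^2=\frac1k\Big(\frac{\|z^t\|^2}{e}+\vartheta_t^2\Big),\qquad
\vartheta_t=K(1-\beta)^t\|y\|. \tag{2}
$$
For $\nu=1$ this is AMP with a particular policy. Define
$$
h(\lambda)=\lambda-1-\log\lambda .
$$

**Theorem 2.** *Let $\nu\in(0,1]$ and $0<\gamma<\min\{1/e,\ h(2/\nu)\}$. There are constants $\epsilon_0,\beta\in(0,1)$ and $K,C,c>0$, depending only on $(\gamma,\nu)$, with the following property. Suppose that*
$$
k\le\epsilon_0N,\qquad n\ge\frac2\gamma\,k\log\frac Nk .
$$
*Then with probability at least $1-e^{-cn}$, iteration (2) satisfies*
$$
\|x^t-x_0\|\le C(1-\beta)^t\|x_0\|,\qquad\|x^t\|_0\le Ck,
$$
*simultaneously for all $x_0\in\Sigma_k$ and all $t\ge0$. The same holds if the Onsager term is deleted.*

For $\nu=1$ the condition reads $\gamma<h(2)=1-\log2$. For $\nu\le0.94$ we have $h(2/\nu)>0.372>1/e$, so the condition is $\gamma<1/e$, which gives the Donoho–Tanner constant. The theorem is nonasymptotic and covers sublinear sparsity.

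Keeping the iterates sparse by lowering the threshold slowly is the homotopy idea analyzed by Xiao and Zhang [10]. Tying the threshold to the residual is standard for AMP and for the scaled Lasso [11]. The sharp constants come from an exact cancellation when the two are combined as in (2).

### D. Heuristics for the Two Constants

This subsection is motivation only. Put $\gamma=2k\log(N/k)/n$. A fixed unit vector $u$ has $\|Au\|^2\approx\lambda$ with probability about $e^{-nh(\lambda)/2}$, and there are about $e^{n\gamma/2}$ supports $S$. An adversary can therefore expect to find $A_S^*A_S$ with any eigenvalue $\lambda$ obeying $h(\lambda)<\gamma$. See [12] for rigorous results of this kind at fixed $k$.

LP is hurt by small eigenvalues. If the sign vector of the signal is an eigenvector, the least-squares dual certificate reaches $\sqrt{\gamma/\lambda}$ off the support. Trouble starts at $\lambda=\gamma$, and the equation $h(\gamma)=\gamma$ gives $\gamma=1/e$.

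AMP is also hurt by large eigenvalues. Each step multiplies the error on the support by roughly $I-A_S^*A_S$, which is unstable once $\lambda>2$. Since $h(2)<1/e$, this happens first.

The argument ignores false alarms, and they matter in both directions. For recovery, each false alarm gives the adversary another column to choose, so the union bound over active sets no longer excludes eigenvalues above $2$. We show that the feedback from $\|z^t\|$ to $\theta_t$ pays exactly for this extra freedom. For failure, a policy may create of order $n$ false alarms, and we need a state evolution that accounts for them.

### E. State Evolution with a Hidden Spike

Let $X$ take each of the values $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$, and the value $0$ otherwise. Let $Z\sim\mathsf N(0,1)$ be independent of $X$. Write $\psi_\epsilon(r)$ for the Kullback–Leibler divergence of the law of $\sqrt rX+Z$ from that of $Z$; it increases with $r$. Consider the condition
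$$
\psi_\epsilon(\mu\delta m)\le\frac\delta2\,j(m)\quad\text{for all }m\in[0,1),\qquad j(m)=-m-\log(1-m). \tag{3}
$$
It says that a spike of strength $\mu$ and sparsity $\epsilon$ lies below the information threshold of sparse PCA [13].

Under (3), a purely Gaussian matrix can be coupled to a spiked one so that the two are almost equal. This is a version of quiet planting [14], [15]. We place the signal on the support of the spike, with entries distributed as
$$
X_0=\mathbf 1\{X\ne0\}+\xi X,\qquad0\le\xi\le\sqrt\epsilon/2 .
$$

The state now has two coordinates: the mean squared error $\sigma_t^2$, and the overlap $c_t$ of the error with the spike. Start from $\sigma_0^2=\epsilon+\xi^2$ and $c_0=-\xi$, and define
$$
\begin{aligned}
\tau_t^2&=(\sigma_t^2+\mu c_t^2)/\delta, & Y_t&=X_0-\mu c_tX+\tau_tZ,\\
\sigma_{t+1}^2&=\mathbb E\big[(\eta(Y_t;\bar\theta_t)-X_0)^2\big],\quad & c_{t+1}&=\mathbb E\big[X(\eta(Y_t;\bar\theta_t)-X_0)\big].
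\end{aligned}\tag{4}
$$
Here $\bar\theta_t=F_t(\rho;\tau_0,\mathrm{law}(Y_0),\dots,\tau_t,\mathrm{law}(Y_t))$. Note that $\sigma_t>0$ and $|c_t|\le\sigma_t$ for all $t$.

**Proposition 3.** *Let $\epsilon\in(0,\rho\delta)$ and $\mu\ge0$ satisfy (3). On an enlarged probability space there is a random signal $x_0$, lying in $\Sigma_k$ with probability tending to one, such that for every policy and every fixed $t$,*
$$
N^{-1}\|x^t-x_0\|^2\to\sigma_t^2\quad\text{in probability}.
$$
*In particular, $\mathbb P\{\mathrm{Err}_t\ge\sigma_t/2\}\to1$.*

### F. Failure of AMP

AMP is known to diverge on matrices with nonzero mean or poor conditioning [16], [17]. The next theorem finds an instability inside the i.i.d. Gaussian ensemble itself.

**Theorem 4.** *Suppose that (3) holds for some $\epsilon\in(0,\rho\delta)$ and $\mu=\mu_0>1$.*

*(a) There is $\zeta=\zeta(\delta,\epsilon,\mu_0)>0$ such that, for every policy, $\mathbb P\{\mathrm{Err}_t\ge\zeta/2\}\to1$ for infinitely many $t$.*

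*(b) For the proportional policy with any $\alpha\ge0$, there is $\zeta'>0$ such that $\mathbb P\{\mathrm{Err}_t\ge\zeta'\}\to1$ for every $t$.*

## II. Details About the Instability

In this section we deduce Theorem 4 from Proposition 3. The remaining proofs are in the Appendix. Put $a=\mu_0^{1/4}>1$ and restrict $\mu$ to $[a^2,\mu_0]$. Condition (3) holds throughout this interval.

### A. Local Instability Bound

Let $W$ be uniform on $[-1,1]$ and independent of $Z$. Define
$$
p_t=\mathbb E\,\eta'\big(1+(\xi-\mu c_t)\epsilon^{-1/2}W+\tau_tZ;\ \bar\theta_t\big)\in(0,1].
$$
By the symmetry of $X$ and the fundamental theorem of calculus, $\mathbb E[X\eta(Y_t;\bar\theta_t)]=(\xi-\mu c_t)p_t$. Hence
$$
c_{t+1}=-\mu p_tc_t-(1-p_t)\xi. \tag{5}
$$

There is $\zeta>0$, independent of the policy and of $t$ and $\mu$, such that
$$
\xi,\ \sigma_t,\ \sigma_{t+1}\le2\zeta\quad\Longrightarrow\quad p_t\ge1/a. \tag{6}
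$$
Indeed, the hypothesis makes $c_t$ and $\tau_t$ of size $O(\zeta)$. Conditionally on $X\ne0$, both $Y_t$ and $X_0$ are then within $O(\zeta)$ of $1$ in $L^2$. Since $\eta$ is 1-Lipschitz and $\sigma_{t+1}\le2\zeta$, we get $\min(\bar\theta_t,1)=|\eta(1;\bar\theta_t)-1|=O(\zeta)$. Therefore $p_t\to1$ uniformly as $\zeta\to0$.

### B. Arbitrary Policies

Mark the trajectory with $\xi=0$ by a superscript $\circ$. It has $c_t^\circ=0$, so it does not depend on $\mu$. If $\sigma_t^\circ>\zeta$ infinitely often, part (a) follows at once. Assume otherwise. Then $p_t^\circ\ge1/a$ for all large $t$, by (6).

For $\xi>0$ put $w_t=-c_t/\xi$. By continuity of the policy and induction on $t$, we have $(\sigma_t,p_t)\to(\sigma_t^\circ,p_t^\circ)$ as $\xi\to0$. By (5), $w_t\to w_t^\circ$, where $w_0^\circ=1$ and $w_{t+1}^\circ=-\mu p_t^\circ w_t^\circ+1-p_t^\circ$. Solving this recursion gives
$$
\frac{w_t^\circ}{\prod_{i<t}(-\mu p_i^\circ)}\ \xrightarrow[t\to\infty]{}\ f(1/\mu),\qquad
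f(x)=1+\sum_{s\ge0}\frac{(1-p_s^\circ)(-x)^{s+1}}{p_0^\circ\cdots p_s^\circ}.
$$
The series has radius of convergence at least $1/a$, and $f(0)=1$. Its zeros are therefore isolated. Fix $\mu\in[a^2,\mu_0]$ with $f(1/\mu)\ne0$. Since $\mu p_t^\circ\ge a$ eventually, $|w_t^\circ|\to\infty$.

Take an arbitrarily large $t_1$ with $|w_{t_1}^\circ|>2/(a-1)$. Then take $0<\xi_0\le\min\{\zeta,\sqrt\epsilon/2\}$ such that $|w_{t_1}|>2/(a-1)$ for all $\xi\in(0,\xi_0]$. For these $\xi$, (5), (6) and induction give
$$
|c_{t+1}|\ge a|c_t|-\xi\ge\frac{1+a}2|c_t|\qquad\text{whenever }t\ge t_1\text{ and }\sigma_{t_1},\dots,\sigma_{t+1}\le2\zeta. \tag{7}
$$
Because $|c_t|\le\sigma_t$, this growth cannot continue forever. So $\sigma_t>2\zeta$ for some $t\ge t_1$. As $t_1$ was arbitrarily large, part (a) follows. ∎

### C. Proportional Thresholds

Let $\bar\theta_t=\alpha\tau_t$, and put
$$
\mathcal M(\epsilon)=\epsilon(1+\alpha^2)+(1-\epsilon)\,\mathbb E\,\eta(Z;\alpha)^2 .
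$$
The risk $\mathbb E(\eta(x+Z;\alpha)-x)^2$ is at most $1+\alpha^2$ for $x\ge0$, and tends to that value as $x\to\infty$. For $\pm$ this is classical [18]. For $+$ it follows from $\eta(x+Z;\alpha)-x=\max(Z-\alpha,-x)$.

*Case $\mathcal M(\epsilon)\ge\delta$.* The function $\mathcal M$ is either strictly increasing or identically $1$. So $\mathcal M(\epsilon')>\delta$ for any $\epsilon'\in(\epsilon,\rho\delta)$. Use (4) with sparsity $\epsilon'$ and $\mu=\xi=0$. The ratio $\sigma_{t+1}^2/\sigma_t^2$ tends to $\mathcal M(\epsilon')/\delta>1$ as $\sigma_t\to0$, and it is always at least $(1-\epsilon')\mathbb E\eta(Z;\alpha)^2/\delta>0$. Thus $\inf_t\sigma_t>0$, and Proposition 3 gives the claim.

*Case $\mathcal M(\epsilon)<\delta$.* Put $r=\sqrt{\mathcal M(\epsilon)/\delta}<1$. By the Lipschitz property of $\eta$ and the triangle inequality in $L^2$,
$$
\sigma_{t+1}\le\sqrt{\mathcal M(\epsilon)}\,\tau_t+\mu|c_t|\le r\sigma_t+2\mu|c_t|. \tag{8}
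$$
In particular, $\sigma_t^\circ$ decreases to zero. Choose $\mu,t_1,\xi_0$ as in Section II-B, arranging also that $\sigma_{t_1}\le\zeta$ for all $\xi\in[0,\xi_0]$. Let $t_2>t_1$ be a time at which $\sigma_{t_2}>2\zeta$ for $\xi=\xi_0$.

Fix $t\ge t_2$. The quantity $\max_{t_1\le s\le t}\sigma_s$ is continuous in $\xi$. It is at most $\zeta$ at $\xi=0$ and exceeds $2\zeta$ at $\xi_0$, so it equals $2\zeta$ at some $\xi$ in between. For that $\xi$, (7) shows that $|c_s|$ increases on $[t_1,t]$. Then (8) yields
$$
2\zeta\le\zeta+\frac{2\mu|c_t|}{1-r},\qquad\text{hence}\qquad\sigma_t\ge|c_t|\ge\frac{(1-r)\zeta}{2\mu}.
$$
This bound does not depend on $t$. For the finitely many $t<t_2$, use $\sigma_t^\circ>0$. Part (b) follows. ∎

## III. Discussion

### A. Relation with Coefficient Universality

Whether LP succeeds depends only on the support and signs of $x_0$. The weak transition of AMP is likewise insensitive to amplitudes [1]. Section II shows that amplitudes do matter on unfavorable supports. Suppose a proportional policy has $\mathcal M(\epsilon)<\delta$. Then it drives the error to zero on the signal whose nonzero entries all equal $1$. An arbitrarily small perturbation of those entries, with the same support and signs, makes the error climb back to a fixed level.

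### B. The Role of the Onsager Term

The Onsager term cancels the reaction of the Gaussian bulk of $A$, but it leaves the drift $-\mu c_tX$ in (4) untouched. Theorem 2 holds with or without the term. For uniform recovery at high undersampling, it is the step size that must be changed to reach the constant of LP.

### C. Scope

The transition is determined exactly only as $\delta\to0$. At other values of $\delta$, Theorem 4 gives an upper bound that reduces to the scalar inequality (3).

Theorem 4 concerns iteration counts that do not grow with $N$, and the bad signal may depend on $t$. The matching recovery result uses policy (2). We have not shown that a purely proportional policy attains the same constant.

## Appendix

### A. A Log-Determinant Inequality

For a $d\times d$ positive definite matrix $W$, let
$$
H(W)=\operatorname{tr}W-d-\log\det W=\sum_ih(\lambda_i(W)),
$$
with $H=\infty$ for singular $W$. Write $A_U$ for the submatrix of columns indexed by $U$.

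**Lemma 5.** *Fix $0<\gamma<\gamma_1$ and $M\ge1$. There are $\epsilon_0,c>0$ such that, if $k\le\epsilon_0N$ and $n\ge(2/\gamma)k\log(N/k)$, the following holds with probability at least $1-e^{-cn}$. For every $U$ with $k\le|U|\le Mk$, and every $|U|\times d$ matrix $E$ with $d\le3$ orthonormal columns,*
$$
H(E^*A_U^*A_UE)\le\gamma_1|U|/k .
$$

*Proof.* For fixed $U$ and $E$, the matrix $W=E^*A_U^*A_UE$ has the Wishart density
$$
\mathcal Z_n^{-1}(\det W)^{-(d+1)/2}e^{-nH(W)/2}.
$$
The normalizer $\mathcal Z_3$ is finite. Integrating over a ball of radius of order $n^{-1/2}$ about $I$ gives $\mathcal Z_n\ge n^{-3}/C$. Since $\mathbb E\,e^{(n-3)H(W)/2}=\mathcal Z_3/\mathcal Z_n$, Markov's inequality gives
$$
\mathbb P\{H(W)\ge x\}\le Cn^3e^{-(n-3)x/2}.
$$

There are at most $(eN/k)^m$ sets $U$ of size $m\ge k$. For each $U$ and $d$, the matrices $E$ have a $\varrho$-net in Frobenius norm of size at most $(5/\varrho)^{3m}$, where $\varrho\le1/2$. For fixed $\varrho$, the logarithm of the total count is at most $(1+o(1))\gamma nm/(2k)$ as $\epsilon_0\to0$.

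Apply the tail bound with $x=\gamma'm/k$, where $\gamma'=(\gamma+\gamma_1)/2$, and sum over $m$ and $d$. Small $\epsilon_0$ forces $n$ to be large and $k\le n$, so the polynomial factors are absorbed. With probability at least $1-e^{-cn}$, every net point has $H\le\gamma'|U|/k$.

On this event, the singular values of $A_UE$ at net points lie in a compact subset of $(0,\infty)$ depending only on $\gamma_1M$. The net with $d=1$ then bounds $\|A_U\|$ by a constant independent of $\varrho$. Passing from a net point to a general $E$ moves the singular values by $O(\varrho)$. For small enough $\varrho$, this changes $H$ by at most $\gamma_1-\gamma'$. ∎

Taking $d=1$ shows that, on the same event and for some $C_0=C_0(\gamma_1,M)$,
$$
C_0^{-1}I\preceq A_U^*A_U\preceq C_0I\qquad\text{whenever }|U|\le Mk. \tag{9}
$$

### B. The Effect of Threshold Feedback

The next lemma is deterministic. In its application, $g$ is the correlation of the columns with the normalized residual, and $\varphi$ is the strength of the feedback.

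**Lemma 6.** *Let $G\succ0$ satisfy $H(E^*GE)\le D$ for every $E$ with at most three orthonormal columns. For a unit vector $u$, put*
$$
\ell=u^*Gu,\qquad g=-Gu/\sqrt\ell,\qquad p=\|g\|^2-\ell .
$$
*Then $p\ge0$ and $h(\ell)\le D-p$. For $\varphi\in[0,1]$ we have $G-\varphi gg^*\succeq(1-\varphi)G$, and the largest eigenvalue $\Lambda$ of $G-\varphi gg^*$ satisfies*
$$
h(\max\{\Lambda,1\})\le D-\varphi p .
$$

*Proof.* Let $Q=G-gg^*$. Then $Qu=0$, and $Q\succeq0$ by Cauchy–Schwarz. This gives the matrix inequality. Write $g=-\sqrt\ell\,u+g_\perp$ with $g_\perp\perp u$, so that $p=\|g_\perp\|^2$. Define
$$
g_\varphi=-\sqrt\ell\,u+\sqrt{1-\varphi}\,g_\perp,\qquad G_\varphi=Q+g_\varphi g_\varphi^* ,
$$
so that $G_0=G$.

Let $L$ be a subspace of dimension at most three containing $u$ and $g$. Let $E$ be an orthonormal basis of $L$ starting with $u$. The first diagonal entry of $E^*G_\varphi E$ is $\ell$, and its Schur complement is the compression of $Q$ to $L\cap u^\perp$. So the determinant does not depend on $\varphi$, while the trace is lower by $\varphi p$ than at $\varphi=0$. Thus
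$$
H(E^*G_\varphi E)\le D-\varphi p. \tag{10}
$$
At $\varphi=1$, the number $\ell$ is an eigenvalue of this compression. Since $h\ge0$, we get $h(\ell)\le D-p$. This also settles the last claim when $\Lambda\le1$.

Otherwise, let $w=su+w_\perp$, with $w_\perp\perp u$, be a top unit eigenvector of $G-\varphi gg^*=Q+(1-\varphi)gg^*$. Take $L=\operatorname{span}(u,g,w)$. For a suitable sign, the unit vector $w'=\pm su+w_\perp\in L$ satisfies
$$
|\langle g_\varphi,w'\rangle|=\sqrt\ell\,|s|+\sqrt{1-\varphi}\,|\langle g_\perp,w_\perp\rangle|\ge\sqrt{1-\varphi}\,|\langle g,w\rangle| .
$$
Also $w'^*Qw'=w^*Qw$. Hence $E^*G_\varphi E$ has an eigenvalue at least $\Lambda$. Now use (10) and the monotonicity of $h$ on $[1,\infty)$. ∎

### C. Proof of Theorem 2

*1) Constants and notation.* Fix $\gamma<\gamma_1<\gamma_2<\min\{1/e,h(2/\nu)\}$. Let $\lambda_-<1<\lambda_+$ be the roots of $h=\gamma_2$. Since $h(1/e)=1/e$,
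$$
\lambda_->1/e,\qquad\lambda_+<2/\nu .
$$
Choose an integer $M_0>\gamma_2/(1/e-\gamma_1)$, and put $R=2/\sqrt{\lambda_--1/e}$. Work on the event of Lemma 5 with $M=3M_0+2$. The rest of the argument is deterministic.

Let $\omega>0$ be a sufficiently small constant. Set $\beta=\omega^2$ and $K=\sqrt{C_0}/\omega$, and decrease $\epsilon_0$ so that $k/n\le\omega^3$. Constants in $O(\cdot)$ depend only on the choices in the preceding paragraph, and not on $\omega$, $t$ or $x_0$. For vectors, $O(\cdot)$ refers to the norm.

Fix $x_0\in\Sigma_k$ and a set $S\supseteq\operatorname{supp}x_0$ of size $k$. Write
$$
r^t=y-Ax^t,\qquad\Delta_t=x^{t+1}-x^t,\qquad T_t=\operatorname{supp}(x^t)\setminus S,\qquad\Theta_t=\sqrt k\,\theta_t .
$$
Let $J$ be the $\ell_1$ norm; in setting $+$, let $J=+\infty$ off the nonnegative orthant. Since $\eta$ is the proximal map of a multiple of $J$,
$$
\Delta_t=\nu(A^*z^t-\theta_tv^{t+1}),\qquad v^{t+1}\in\partial J(x^{t+1}). \tag{11}
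$$

We prove by induction that
$$
\|r^t\|\le R\vartheta_t,\qquad\|z^t-r^t\|\le\omega^2\vartheta_t,\qquad\|\Delta_t\|\le\omega\vartheta_t,\qquad|T_{t+1}|\le M_0k. \tag{12}
$$
The theorem follows, since (9) then gives $\|x^t-x_0\|\le\sqrt{C_0}\,R\vartheta_t$ and $\|y\|\le\sqrt{C_0}\|x_0\|$.

*2) The first step.* We have $z^0=r^0=y$, so the first two bounds hold. If $k$ entries of $A^*y$ exceeded $\theta_0$ in magnitude, (9) would give $C_0\|y\|^2>\vartheta_0^2$, which is false. So $\|x^1\|_0<k$, and $\|\Delta_0\|\le\sqrt{C_0}\|y\|=\omega\vartheta_0$.

*3) Setting up the induction.* Assume (12) up to time $t$. Abbreviate
$$
\vartheta=\vartheta_t,\quad q=x^{t+1}-x_0,\quad r=r^{t+1},\quad v=v^{t+1},\quad\sigma=\|r\|,\quad\Theta^2=\sigma^2/e+\vartheta^2 .
$$
By (9), $r=r^t-A\Delta_t=r^t+O(\omega\vartheta)$. Hence $\sigma=O(\vartheta)$ and $\vartheta\le\Theta=O(\vartheta)$. Next,
$$
\|z^{t+1}-r\|\le(M_0+1)\frac kn\|z^t\|=O(\omega^3\vartheta),
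$$
which proves the second bound of (12) at time $t+1$. This is the only place where the Onsager term enters. It follows that
$$
\|z^s-r\|+|\Theta_s-\Theta|=O(\omega\vartheta)\qquad\text{for }s\in\{t-1,t,t+1\},\ s\ge0. \tag{13}
$$

We do not yet know the size of $T_{t+2}$. Take $T'\subseteq T_{t+2}$ of size $\min\{|T_{t+2}|,M_0k+1\}$, and put
$$
T=T_t\cup T_{t+1}\cup T',\qquad U=S\cup T,\qquad\kappa=|T|/k .
$$
Then $|U|\le Mk$. We identify vectors supported on $U$ with their restrictions.

Write $q=\|q\|u$ for a unit vector $u$ supported on $U$, chosen arbitrarily if $q=0$. Lemma 6 applies with $G=A_U^*A_U$ and $D=\gamma_1(1+\kappa)$. In its notation, $\sigma=\sqrt\ell\,\|q\|$. By (11) and (13),
$$
\sigma g=A_U^*r=\theta_tv_U+O(\omega\vartheta). \tag{14}
$$

*4) The cost of false alarms.* Define a vector $f$ on $T$ by
$$
f_i=\begin{cases}\theta_{t-1}v_i^t,&i\in T_t,\\ \theta_tv_i,&i\in T_{t+1}\setminus T_t,\\ (A^*z^{t+1})_i,&\text{otherwise.}\end{cases}
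$$
The first case is empty when $t=0$. In the first two cases the subgradient entry has magnitude one. In the third, $x_i^{t+1}=0\ne x_i^{t+2}$, so $|f_i|>\theta_{t+1}$. Thus every $|f_i|$ is at least $(\Theta-O(\omega\vartheta))/\sqrt k$. By (9) and (11)–(13), $f=\sigma g_T+O(\omega\vartheta)$. Therefore
$$
\sigma\|g_T\|\ge\Theta\sqrt\kappa-O(\omega\vartheta). \tag{15}
$$

Now we bound $\sigma\sqrt\ell\,\|q\|=\sigma^2=-\sigma\langle g,q\rangle$ in two ways using (14). First, $v_iq_i\ge0$ for $i\in T$. Second, the subgradient inequality gives
$$
-\langle v,q\rangle\le\|x_0\|_1-\|x^{t+1}\|_1\le\sqrt k\,\|q\|.
$$
After division by $\|q\|$, these give respectively
$$
\sigma\sqrt\ell\le\sigma\|g_S\|+O(\omega\vartheta),\qquad\sigma\sqrt\ell\le\Theta+O(\omega\vartheta). \tag{16}
$$
Both are trivial if $q=0$.

Since $p=\|g_T\|^2+\|g_S\|^2-\ell$, inequality (15) and the first part of (16) give $\sigma^2p\ge\Theta^2\kappa-O(\omega\vartheta^2)$. Put
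$$
\varphi=\frac{\sigma^2}{e\Theta^2}\in[0,1).
$$
Then $\varphi p\ge\kappa/e-O(\omega)$. For small $\omega$ we conclude that
$$
D-\varphi p\le\gamma_2-(1/e-\gamma_1)\kappa. \tag{17}
$$

*5) Sparsity, residual and spectrum.* By Lemma 6, the left side of (17) is at least $h(\ell)\ge0$. Hence $\kappa<M_0$. This forces $T'=T_{t+2}$ and proves the fourth bound of (12) at time $t+1$.

It also shows that $\ell\ge\lambda_-$. The second part of (16) now gives
$$
(\lambda_--1/e)\,\sigma^2\le(1+O(\omega))\,\vartheta^2 .
$$
So $\sigma\le R\vartheta_{t+1}$, which is the first bound.

In particular, $1-\varphi=\vartheta^2/\Theta^2\ge1/(1+R^2)$. By Lemma 6 and (17), the spectrum of $G-\varphi gg^*$ lies in $[C_0^{-1}(1+R^2)^{-1},\ \lambda_+]$. Since $\nu\lambda_+<2$, there is $b>0$, independent of $\omega$, with
$$
\|I-\nu(G-\varphi gg^*)\|\le1-b. \tag{18}
$$

*6) Contraction of increments.* Subtract (11) at times $t+1$ and $t$, and take the inner product with $\Delta_{t+1}$, which is supported on $U$. Monotonicity of $\partial J$ gives $\langle v^{t+2}-v,\Delta_{t+1}\rangle\ge0$. Hence
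$$
\|\Delta_{t+1}\|\le\big\|\Delta_t+\nu A_U^*(z^{t+1}-z^t)-\nu(\theta_{t+1}-\theta_t)v_U\big\|. \tag{19}
$$

We have $z^{t+1}=r+O(\omega^2\vartheta)$ and $z^t=r+A\Delta_t+O(\omega^2\vartheta)$. Since $\beta=\omega^2$, it follows that
$$
A_U^*(z^{t+1}-z^t)=-G\Delta_t+O(\omega^2\vartheta),\qquad
\Theta_{t+1}^2-\Theta_t^2=-\frac{2\sigma}e\langle g,\Delta_t\rangle+O(\omega^2\vartheta^2).
$$
Divide the second identity by $\Theta_t(\Theta_t+\Theta_{t+1})=2\Theta^2(1+O(\omega))$ to get
$$
\frac{\theta_{t+1}-\theta_t}{\theta_t}=-\frac{\sigma\langle g,\Delta_t\rangle}{e\Theta^2}+O(\omega^2).
$$
This quantity is $O(\omega)$. Multiplying it by (14) gives
$$
-(\theta_{t+1}-\theta_t)v_U=\varphi gg^*\Delta_t+O(\omega^2\vartheta).
$$
So the feedback in (2) produces the same coefficient $\varphi$ that paid for the false alarms in (17). By (18) and (19),
$$
\|\Delta_{t+1}\|\le(1-b)\omega\vartheta+O(\omega^2\vartheta)\le\omega\vartheta_{t+1}
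$$
for small $\omega$. This is the third bound of (12), and the induction is complete. ∎

### D. Proof of Proposition 3

*1) Hiding the spike.* Let $\mathbf X\in\mathbb R^N$ have i.i.d. entries distributed as $X$. Let $\mathbf V\sim\mathsf N(0,I_n)$, and let $\tilde A$ be distributed as $A$, all three being independent. Put
$$
A'=\tilde A+\sqrt{\frac{\mu}{nN}}\,\mathbf V\mathbf X^* .
$$
Let $\mathcal D_N$ be the Kullback–Leibler divergence of the law of $\sqrt nA'$ from the standard Gaussian law on matrices. Then $\mathcal D_N/N$ is the free energy of the rank-one model in [13]. Theorem 1 of that paper, which holds for i.i.d. factors of finite positive variance, states that
$$
\frac{\mathcal D_N}N\to\sup_{m\ge0}\,\inf_{s\ge0}\Big\{\psi_\epsilon(\mu\delta m)+\frac\delta2\big(\mu s-\log(1+\mu s)\big)-\frac{\mu\delta ms}2\Big\}.
$$
For $\mu>0$, the infimum equals $\psi_\epsilon(\mu\delta m)-\frac\delta2j(m)$ if $m<1$, and $-\infty$ otherwise. Thus (3) gives $\mathcal D_N=o(N)$. For $\mu=0$ we have $\mathcal D_N=0$.

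Talagrand's inequality [19] states that $W_2^2(P,\mathsf N(0,I))\le2\,\mathrm{KL}(P\,\|\,\mathsf N(0,I))$ in every dimension. We can therefore realize the Gaussian matrix $A$ on the same space as $(\tilde A,\mathbf V,\mathbf X)$, with
$$
\mathbb E\|A-A'\|_F^2\le2\mathcal D_N/n\to0. \tag{20}
$$
Take $x_0=\sqrt\epsilon\,|\mathbf X|+\xi\mathbf X$, with the absolute value applied entrywise. This vector is nonnegative and has $(\epsilon+o_P(1))N$ nonzero entries. So it lies in $\Sigma_k$ with probability tending to one.

*2) An auxiliary iteration.* We use Theorem 2 of Bayati and Montanari [2] in the following form. Let $f_t,g_t:\mathbb R^2\to\mathbb R$ be Lipschitz. Starting from $q^0=-x_0$ and $m^{-1}=0$, define
$$
\begin{aligned}
b^t&=\tilde Aq^t-\delta^{-1}\langle f_t'\rangle m^{t-1},& m^t&=g_t(b^t,\mathbf V),\\
a^{t+1}&=\tilde A^*m^t-\langle g_t'\rangle q^t,& q^{t+1}&=f_{t+1}(a^{t+1},\mathbf X).
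\end{aligned}
$$
Brackets denote empirical averages of the derivatives in the first argument. Then the empirical laws of $(b^t,\mathbf V)$ and $(a^{t+1},\mathbf X)$ converge almost surely in $W_2$ to those of $(s_tZ,V)$ and $(\tilde\tau_tZ,X)$. Here $V$ is an independent standard Gaussian, $s_t^2=\lim\|q^t\|^2/n$, and $\tilde\tau_t^2=\mathbb E\,g_t(s_tZ,V)^2$.

Using the deterministic numbers from (4), choose
$$
g_t(b,V)=b+\sqrt{\mu/\delta}\,c_tV,\qquad f_{t+1}(a,X)=\eta(X_0-\mu c_tX-a;\bar\theta_t)-X_0,
$$
where $X_0=\sqrt\epsilon|X|+\xi X$. Put $\tilde x^t=x_0+q^t$ and $\tilde z^t=-m^t$. The recursion becomes
$$
\begin{aligned}
\tilde z^t&=-\tilde Aq^t-\sqrt{\mu/\delta}\,c_t\mathbf V+\frac{\|\tilde x^t\|_0}{\delta N}\tilde z^{t-1},\\
\tilde x^{t+1}&=\eta\big(\tilde x^t+\tilde A^*\tilde z^t-\mu c_t\mathbf X;\ \bar\theta_t\big).
\end{aligned}\tag{21}
$$
By induction, $s_t^2=\sigma_t^2/\delta$ and $\tilde\tau_t=\tau_t$. The argument of $\eta$ in (21) has limiting empirical law $\mathrm{law}(Y_t)$, and
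$$
\frac{\langle\mathbf X,q^t\rangle}N\to c_t,\qquad\frac{\langle\mathbf V,\tilde z^t\rangle}n\to-\sqrt{\mu/\delta}\,c_t,\qquad\frac{\|\tilde z^t\|^2}n\to\tau_t^2 .
$$

*3) Comparison with AMP.* These limits and (20) give
$$
Aq^t=\tilde Aq^t+\sqrt{\mu/\delta}\,c_t\mathbf V+o_P(\sqrt N),\qquad
A^*\tilde z^t=\tilde A^*\tilde z^t-\mu c_t\mathbf X+o_P(\sqrt N).
$$
Suppose that $x^t-\tilde x^t$ and $z^{t-1}-\tilde z^{t-1}$ are $o_P(\sqrt N)$, and that the two Onsager coefficients at time $t$ differ by $o_P(1)$. This holds at $t=0$, with $z^{-1}=0$.

Since $\|A\|=O_P(1)$, comparing (1) with (21) shows that $z^t-\tilde z^t=o_P(\sqrt N)$. The two arguments of $\eta$ then also differ by $o_P(\sqrt N)$. Hence $\hat\tau_t\to\tau_t$ and $\hat P_t\to\mathrm{law}(Y_t)$ in probability.

The law of $Y_t$ has a positive density, so continuity of the policy gives $\theta_t\to\bar\theta_t$. Therefore $x^{t+1}-\tilde x^{t+1}=o_P(\sqrt N)$. As $Y_t$ has no atoms, both Onsager coefficients at time $t+1$ tend to $\delta^{-1}\mathbb P\{\eta(Y_t;\bar\theta_t)\ne0\}$. This closes the induction and proves the stated limit. The bound on $\mathrm{Err}_t$ follows from $\sigma_0<2$. ∎

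### E. Proof of Theorem 1

*1) Lower bound.* Let $0<\gamma'<\gamma<1-\log2$ and $\rho=\gamma'/(2\log(1/\delta))$. For small $\delta$, we have $\rho\delta<\epsilon_0$ and $2\rho\log(1/(\rho\delta))<\gamma$. Theorem 2 with $\nu=1$ shows that AMP succeeds uniformly at $(\delta,\rho)$.

*2) Upper bound.* Let $\gamma>1-\log2$, and fix $\mu>1$ with $h(1+\mu)<\gamma$. Put $L=\log(1/\delta)$ and $\epsilon=\gamma\delta/(2L)$. We verify (3) for small $\delta$. Theorem 4 then gives $\rho_U(\delta)\le\epsilon/\delta=\gamma/(2L)$.

Write $a^2=\mu\delta m/\epsilon=2\mu mL/\gamma$ and $\psi=\psi_\epsilon(\mu\delta m)$. The scalar likelihood ratio is
$$
\mathcal L(x)=1-\epsilon+\epsilon e^{-a^2/2}\cosh(ax).
$$

Let $m_0=\min\{\gamma/(4\mu),1/2\}$. If $m\le m_0$, then $a^2\le L/2$. Bounding the divergence by the $\chi^2$ divergence gives, for small $\delta$,
$$
\psi\le\epsilon^2(\cosh a^2-1)\le\tfrac12\epsilon^2a^4e^{a^2}\le\tfrac12\mu^2\delta^{3/2}m^2\le\tfrac14\delta m^2\le\tfrac\delta2j(m).
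$$

If $m>m_0$, write $\psi=(1-\epsilon)\mathbb E\log\mathcal L(Z)+\epsilon\,\mathbb E\log\mathcal L(a+Z)$. The first term is nonpositive by Jensen's inequality. For small $\delta$ we have $\epsilon\le e^{-L}$, so
$$
\log\mathcal L(a+Z)\le\log2+(a^2/2-L)_++a|Z|.
$$
Consequently $2\psi/\delta\le(\mu m-\gamma)_++O(L^{-1/2})$, uniformly in $m$. On the other hand, $\max_m\{\mu m-j(m)\}=h(1+\mu)$. Hence
$$
j(m)-(\mu m-\gamma)_+\ge\min\{j(m_0),\ \gamma-h(1+\mu)\}>0 .
$$
This proves (3) for small $\delta$, and with it the asymptotic formula.

*3) The case $\delta=1/2$.* Take $\epsilon=0.035$ and $\mu=1.001$, so that $a^2=14.3\,m$. Both sides of (3) vanish at $m=0$. Comparing derivatives, it suffices to show that
$$
\mu Q\le\frac m{1-m},\qquad Q=2\psi_\epsilon'(\mu\delta m). \tag{22}
$$
By the I-MMSE identity [20], $Q$ is the second moment of the posterior mean of $X$. Thus $Q\le1$, and
$$
Q=\epsilon e^{-a^2}\,\mathbb E\big[\sinh^2(aZ)/\mathcal L(Z)\big].
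$$

We bound $\mathcal L$ below in two ways: by $1-\epsilon$, and by the arithmetic-geometric mean inequality. In the second case we also use $\sinh^2x/\sqrt{\cosh x}\le2^{-3/2}e^{3|x|/2}$. The results are
$$
Q\le\frac\epsilon{1-\epsilon}\sinh a^2,\qquad Q\le\sqrt{\frac\epsilon{8(1-\epsilon)}}\;e^{3a^2/8}.
$$

For $m\le0.14$, the first bound gives $\mu Q\le0.95\,m$. The second gives $\mu Q\le0.0675\,e^{5.37m}$. This is below $0.15<0.14/0.86$ at $m=0.14$, and below $1$ for all $m\le0.501$. Concavity of $\log(m/(1-m))$ on $(0,1/2]$ therefore yields (22) on $[0.14,1/2]$, and (22) is immediate on $[1/2,0.501]$. For $m\ge0.501$, use $\mu Q\le1.001\le m/(1-m)$.

So (3) holds, and Theorem 4 gives $\rho_U(1/2)\le\epsilon/\delta=0.07$. ∎
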